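# Minimax risk and adaptive honest intervals for every profile of category masses and arrival floors in balanced trials with outcomes missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the best precision for the average treatment effect in a balanced randomized trial with a countable baseline variable, a binary surrogate, and a binary outcome missing at random. A profile gives each baseline category $x$ a mass $p_x$ and an arrival floor $q_x\in[0,1]$. Through an extension of majorization, it defines the class of laws that are no more fragmented and no worse observed. Put

$$
\epsilon_{n,\ell}=\inf_{u>0}\left[\frac{\ell u}{n}+\sum_x\frac{p_x}{1+uq_x}+\sum_x(1-q_x)\min\left\{p_x,\frac1{nq_x\log(e+uq_x)}\right\}\right].
$$

For every profile and sample size $n\ge1$, the minimax squared-error risk over this class has order $\epsilon_{n,1}^2$. For every noncoverage level $\alpha\in(0,1/4]$, the minimax expected length of honest intervals has order $\epsilon_{n,\log(e/\alpha)}$. One estimator, and one interval for each $\alpha$, attain these orders for all profiles at once. They use neither a floor nor a bound on the number of categories, and the interval keeps finite-sample coverage when some arrival probabilities vanish. The known theorems for $d$ categories and a common floor $q\ge1/2$ are the case of a flat profile.

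## 1 Introduction

This paper describes how the whole distribution of category masses and arrival probabilities determines the precision of a balanced randomized trial with missing outcomes. Each unit reveals a baseline category, its treatment, a binary surrogate, and whether its binary outcome arrived. Given the first three, arrival is independent of the outcome.

CausalSmith [2026, Theorems 1–2] studies this experiment with at most $d$ categories and a known floor $q\in[1/2,1]$ on all arrival probabilities. It shows that the minimax squared-error risk has order

$$
\frac1n+(1-q)^2\min\left\{1,\left[\frac d{n\log(e+n)}\right]^2\right\},\tag{1}
$$

and that the optimal length of honest intervals at a fixed level has the order of the square root. Its procedures take $d$ and $q$ as inputs, and its Section 6 leaves adaptation to an unknown floor open. The pair $(d,q)$ also describes a trial coarsely. A long tail of negligible categories inflates $d$, and a single poorly observed category sets $q$.

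We strengthen both theorems in three ways.

1. **Every profile.** Theorem 1 gives the minimax risk, up to universal constants, over the class generated by an arbitrary sequence of masses and floors (Definition 3). There may be infinitely many categories, and floors may be zero. The flat profile gives (1).
2. **Honest adaptation.** The interval in Theorem 2 covers under every balanced randomized law with outcomes missing at random. On each profile class, its worst expected length is within a constant of the best length for intervals that know the class and need only cover there.
3. **Uniformity in the level.** The constants in Theorem 2 are universal for all $\alpha\in(0,1/4]$, so $\alpha$ may decrease with $n$ at any speed.

The construction imputes missing outcomes using signed weights derived from a squared Laguerre polynomial. The expected uncorrected mass in each cell is then nonnegative. Its total bounds the bias and can be estimated, which removes the need for $d$ and $q$. Each cell has its own polynomial degree. A maximal inequality lets the data select the overall scale without an iterated-logarithm penalty.

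The converse groups categories by their odds of missingness and matches a different number of moments in each group. It controls divergence and target separation at the exponential scale needed for small $\alpha$.

Sections 2–6 give related work, the model, the main results, their consequences, and their limits. All proofs are in the appendices.

## 2 Related work

The closest result is CausalSmith [2026]. We take from it the experiment and the split into arrived outcomes and a correction weighted by missing records. We also adopt its plan for normalized priors, which combines interpolation weights, a fixed filler category, and a transfer from Poisson counts. Identification and efficiency with surrogates are developed by Kallus and Mao [2025].

For complete records with a discrete confounder and fixed overlap, Zeng et al. [2024, Theorem 2] prove the lower bound $n^{-1}+d^2/(n\log n)^2$ when $d\lesssim n\log n$. Tan and Syrgkanis [2026, Section 6.2] report a matching estimator. These results rest on the polynomial approximation and moment matching of Jiao et al. [2015] and Wu and Yang [2016], as ours do. Laguerre polynomials also appear in the smoothed estimators of Orlitsky et al. [2016].

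Lee and Weidner [2026] are closest to our interval. They sharpen the bounds of Manski [1990] without assuming overlap, using polynomial weights whose residual has a fixed sign. The idea that such a residual gives valid bounds is theirs. Their method takes a reference propensity score and a pooling order, and their intervals are asymptotically valid. Here the degrees are selected from the data, coverage holds at every sample size, and the length has a matching lower bound.

Small observation probabilities slow estimation even without many categories [Khan and Tamer, 2010]. In bandit policy evaluation, Ma et al. [2022] find the minimax rate for every known logging policy, using the switching estimator of Wang et al. [2017]. They also give a Chebyshev estimator for the case of a known minimum logging probability. Our trimming rule and the first sum in our benchmark are analogues of their switching analysis. The second sum is the cost of unknown, heterogeneous arrival probabilities.

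Honest intervals often cannot adapt [Low, 1997; Cai and Low, 2004]. Ma et al. [2026] establish substantial adaptation costs when missingness may depend on the unobserved value. Like them, we select the shortest of a family of intervals. Under missingness at random, Theorem 2 shows that adaptation across profiles costs only a constant.

## 3 Setup and statistical criteria

The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $y_+=\max\{y,0\}$, and $1/0=\infty$.

A unit has a category $X\in\{0,1,2,\dots\}$ and binary potential surrogates and outcomes $S(0),S(1),Y(0),Y(1)$. Its treatment $A$, surrogate $S$, outcome $Y$, and arrival indicator $R$ are binary. The observed record is $(X,A,S,R,RY)$.

**Assumption 1** (Sampling). The $n\ge1$ records are independent and identically distributed.

**Assumption 2** (Balanced randomization and consistency). The treatment $A$ is a fair coin independent of $(X,S(0),S(1),Y(0),Y(1))$, and $(S,Y)=(S(A),Y(A))$.

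**Assumption 3** (Missingness at random). $R\perp Y\mid(X,A,S)$.

**Definition 1** (Model and target). Let $\mathcal P$ be the set of all laws satisfying Assumptions 2 and 3. The target is $\tau(P)=E_P[Y(1)-Y(0)]$. A cell is a value $j=(x,a,s)$ of $(X,A,S)$. It has probability $\pi_j$ and, when $\pi_j>0$, arrival probability $\rho_j=P(R=1\mid j)$.

No positivity condition is imposed, so $\tau(P)$ need not be identified.

**Definition 2** (Profiles). A profile $\mathsf D=(p_x,q_x)_{x\ge0}$ consists of a probability vector $p$ and floors $q_x\in[0,1]$. The profile $\mathsf D(P)$ of a law has $p_x=P(X=x)$, and $q_x$ is the smallest $\rho_j$ over occupied cells of category $x$. We set $q_x=1$ when $p_x=0$.

**Definition 3** (Profile classes). Let $F_{\mathsf D}(f)=\sum_x\min\{p_x,f(q_x)\}$. Write $\mathsf D'\preceq\mathsf D$ if $F_{\mathsf D'}(f)\le F_{\mathsf D}(f)$ for every nonincreasing $f:[0,1]\to[0,1]$. Define

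$$
\mathcal M(\mathsf D)=\{P\in\mathcal P:\mathsf D(P)\preceq\mathsf D\}.
$$

Constant functions $f$ require that $p'$ majorize $p$ [Marshall et al., 2011]. Indicator functions require that the floor of a random unit be stochastically larger under $\mathsf D'$. Raising a floor, or merging categories with a common floor, moves a profile downward. Every law $P$ belongs to $\mathcal M(\mathsf D(P))$, and outcome means are unrestricted within each class.

**Definition 4** (Minimax criteria). Set

$$
R_n^*(\mathsf D)=\inf_T\sup_{P\in\mathcal M(\mathsf D)}E_P\{T-\tau(P)\}^2,
\qquad
L_{n,\alpha}^*(\mathsf D)=\inf_I\sup_{P\in\mathcal M(\mathsf D)}E_P|I|.
$$

The first infimum is over estimators. The second is over random closed intervals $I\subseteq[-1,1]$ with coverage at least $1-\alpha$ at every $P\in\mathcal M(\mathsf D)$, and $|I|$ denotes length. Both $T$ and $I$ may depend on $\mathsf D$.

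**Definition 5** (Benchmark). For $u>0$, let $\Phi(u;\mathsf D)=\Phi_1(u;\mathsf D)+\Phi_2(u;\mathsf D)$, where

$$
\Phi_1=\sum_x\frac{p_x}{1+uq_x},\qquad
\Phi_2=\sum_x\phi_x,\qquad
\phi_x=(1-q_x)\min\left\{p_x,\frac1{nq_x\log(e+uq_x)}\right\}.
$$

For $\ell\ge1$, put $\epsilon_{n,\ell}(\mathsf D)=\inf_{u>0}\{\ell u/n+\Phi(u;\mathsf D)\}$.

The scale $u$ is, up to a constant, the largest weight allowed on one outcome. The term $\Phi_1$ measures the cost of limiting weights, and $\Phi_2$ the cost of sparsely observed cells. The logarithmic gain in $\phi_x$ differs from category to category.

## 4 Adaptive minimax estimation and honest inference

The procedure needs one family of weights. For integers $k\ge0$, define $h_k(0),h_k(1),\dots$ by

$$
\Lambda_k(z)=\sum_{m=0}^k\binom km\frac{(-z)^m}{(m+1)!},
\qquad
\Lambda_k(z)^2=\sum_{c\ge0}h_k(c)\frac{z^c}{c!}.
$$

Thus $h_k(0)=1$ and $h_k(c)=0$ for $c>2k$. For example, $h_1=(1,-1,\tfrac12,0,\dots)$.

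**Algorithm 1** (Estimator $\widehat\tau$ and interval $\widehat I_\alpha$).

1. Put $Z=(2A-1)(2Y-1)$. In cell $j$, let $C_j$ count the arrived records and $M_j$ the missing records. If $C_j\ge1$, let $\bar Z_j$ be the mean of the arrived values of $Z$.

2. Let $\mathcal U=\{1,2,4,\dots\}\cap[1,n]$. For $u\in\mathcal U$, let $k_j(u)=\max\{0,\lfloor\log_{128}(u/M_j)\rfloor\}$, with $k_j(u)=0$ if $M_j=0$. Define
$$
H_j(u)=M_jh_{k_j(u)}(C_j)\,\mathbf 1\{k_j(u)\ge1\},\qquad
T_j(u)=M_j\mathbf 1\{k_j(u)=0,\ M_j>uC_j\},
$$
and let $G_j(u)=H_j(u)+T_j(u)$.

3. Compute
$$
\widehat\tau_u=\frac1n\sum_{j:C_j\ge1}\{C_j+M_j-G_j(u)\}\bar Z_j,
\qquad
\Sigma(u)=\sum_{j:C_j\ge1}\frac{\{C_j+M_j-G_j(u)\}^2}{C_j}.
$$

4. Let $V_j(u)=\sum_{u'\in\mathcal U,\,u'\ge u}\{H_j(u')/u'\}^2$ and $V(u)=\sum_jV_j(u)$. For $t\ge1$, define the radius $r_u(t)$ by
$$
n\,r_u(t)=\Big(\sum_jG_j(u)\Big)_++4uV(u)+(8t+1)u+\sqrt{2t\Sigma(u)}+\sqrt{2tn}.
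$$

5. Let $\widehat u(t)$ be the smallest minimizer of $r_u(t)$ over $\mathcal U$. Put $\widehat r(t)=r_{\widehat u(t)}(t)$, and let $\widetilde\tau(t)$ be the projection of $\widehat\tau_{\widehat u(t)}$ onto $[-1,1]$. With $t_\alpha=\log(24/\alpha)$, output
$$
\widehat\tau=\widetilde\tau(1),\qquad
\widehat I_\alpha=\big[\widetilde\tau(t_\alpha)-\widehat r(t_\alpha),\ \widetilde\tau(t_\alpha)+\widehat r(t_\alpha)\big]\cap[-1,1].
$$

The quantity $G_j(u)$ is a signed count of missing records left uncorrected. The algorithm is deterministic and does not split the sample. Once the cell counts and means are tabulated, it takes $O(n\log(e+n))$ arithmetic operations.

**Theorem 1** (Minimax risk at every profile). Under Assumptions 1–3, there are universal constants $c,C>0$ such that, for every $n\ge1$ and every profile $\mathsf D$,

$$
c\,\epsilon_{n,1}(\mathsf D)^2\le R_n^*(\mathsf D)\le\sup_{P\in\mathcal M(\mathsf D)}E_P\{\widehat\tau-\tau(P)\}^2\le C\,\epsilon_{n,1}(\mathsf D)^2.
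$$

**Theorem 2** (Adaptive honest length at every profile). Under Assumptions 1–3, for every $n\ge1$ and $\alpha\in(0,1/2)$,

$$
P\{\tau(P)\in\widehat I_\alpha\}\ge1-\alpha\qquad\text{for all }P\in\mathcal P.
$$

Fix $\alpha_0\in(0,1/2)$. There are $c_{\alpha_0}>0$ and a universal $C$ such that, for every $n\ge1$, profile $\mathsf D$, and $\alpha\in(0,\alpha_0]$, with $\ell=\log(e/\alpha)$,

$$
c_{\alpha_0}\,\epsilon_{n,\ell}(\mathsf D)\le L_{n,\alpha}^*(\mathsf D)\le\sup_{P\in\mathcal M(\mathsf D)}E_P|\widehat I_\alpha|\le C\,\epsilon_{n,\ell}(\mathsf D).
$$

Taking $\mathsf D=\mathsf D(P)$ gives risk and length bounds at each law in terms of its own profile. The next result locates the earlier theorems within this family.

**Proposition 1** (Flat profiles). For $d\ge1$ and $q\in(0,1]$, let $\mathsf D_{d,q}$ give mass $1/d$ and floor $q$ to each label $0,\dots,d-1$. Then $\mathcal M(\mathsf D_{d,q})$ consists exactly of the laws in $\mathcal P$ with at most $d$ occupied categories and arrival probability at least $q$ in every occupied cell. For all $n\ge1$ and $\ell\ge1$,

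$$
\epsilon_{n,\ell}(\mathsf D_{d,q})\asymp\min\left\{1,\ \sqrt{\frac\ell{nq}}+(1-q)\min\left\{1,\frac d{nq\log(e+nq/\ell)}\right\}\right\}.
$$

Theorems 1 and 2 remain true for this class when its labels are restricted to $0,\dots,d-1$.

For $q\ge1/2$ and $\ell=1$, the square of this expression has order (1). The rates of CausalSmith [2026] are therefore attainable, with coverage, when neither $d$ nor $q$ is known.

## 5 Statistical implications

When all floors are at least one half, the infimum in the benchmark can be evaluated for every profile.

**Proposition 2** (Floors of at least one half). If all $q_x\ge1/2$ and $1\le\ell\le n$, then

$$
\epsilon_{n,\ell}(\mathsf D)\asymp\sqrt{\frac\ell n}+\sum_x(1-q_x)\min\left\{p_x,\frac1{n\log(e+n/\ell)}\right\}.
$$

Each category is charged its own arrival deficit, times its mass capped at $1/\{n\log(e+n/\ell)\}$. The level enters this charge only through a logarithm. For example, lowering $\alpha$ from a constant to $e^{-\sqrt n}$ leaves the order of the sum unchanged.

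**Infinitely many categories.** Let $p_x\propto(1+x)^{-s}$ with $s>1$, and let all floors equal $q\ge1/2$. For $b\le1$ we have $\sum_x\min\{p_x,b\}\asymp b^{1-1/s}$. The minimax root mean squared error therefore has order

$$
n^{-1/2}+(1-q)\{n\log(e+n)\}^{-(s-1)/s},
$$

with constants depending on $s$. For fixed $q<1$, the parametric rate holds exactly when $s\ge2$.

**Spread-out arrival.** Let $p_x=1/d$ and $q_x=x/d$ for $1\le x\le d$, where $d=\lceil n^\kappa\rceil$ and $\kappa\in(1/2,1)$ is fixed. Evaluate the benchmark at $u=d$, as $n\to\infty$.

- The first sum satisfies $\Phi_1\le\log(1+d)/d=o(d/n)$.
- Labels $x\le d^2/n$ contribute at most $d/n$ to $\Phi_2$.
- The other labels contribute $\frac dn\sum_{d^2/n<x\le d}\frac{1-x/d}{x\log(e+x)}\asymp d/n$.

Lemma 2(b) gives $\epsilon_{n,1}\asymp d/n$, with constants depending on $\kappa$. The spread of the floors cancels the logarithmic gain. Describing the same trial only by $d$ and its smallest floor $1/d$ would give a risk bounded away from zero.

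**General classes.** Let $\mathcal C\subseteq\mathcal P$ be nonempty and contain $\mathcal M(\mathsf D(P))$ whenever it contains $P$. Theorems 1 and 2 then give minimax risk of order $\sup_{P\in\mathcal C}\epsilon_{n,1}(\mathsf D(P))^2$. For $\alpha\le1/4$, they give minimax length of order $\sup_{P\in\mathcal C}\epsilon_{n,\log(e/\alpha)}(\mathsf D(P))$. Algorithm 1 attains both without knowing $\mathcal C$.

**Ordinary sample sizes.** The interval exhibited by CausalSmith [2026] equals $[-1,1]$ whenever $n<e^{128}-e$. For comparison, take $n=10^4$ and $\alpha=0.05$, and suppose every cell with a missing record has $C_j\ge\max\{M_j,3\}$. Then $G_j(1)=0$, $V(1)=0$, and $\Sigma(1)\le2n$. The radius of $\widehat I_\alpha$ is below $0.1$.

## 6 Limitations and future work

Optimality is proved over profile classes. We do not claim that $\widehat I_\alpha$ is shortest at each individual law. An exactly known baseline distribution also defines a smaller model, which our lower bounds do not cover.

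The constants are not sharp. The radius uses Hoeffding bounds, and we have not shown that it approaches the efficient Wald radius in regular problems. The lower constant in Theorem 2 deteriorates as $\alpha_0$ approaches $1/2$.

Balanced assignment and missingness at random are assumed throughout. Unequal allocation, the exact constant cost of adaptation, and numerical performance are not studied here.

# Appendices

## A Identification and constructive bounds

Cells of probability zero are omitted. Write $j_i$ for the cell of record $i$, and set

$$
\eta_j=E[Z\mid j]\in[-1,1],\qquad \zeta_j=n\pi_j\rho_j,\qquad \omega_j=n\pi_j(1-\rho_j).
$$

### A.1 The target and the benchmark

**Lemma 1** (Signed outcomes). For $P\in\mathcal P$, $\tau(P)=\sum_j\pi_j\eta_j$. Given all pairs $(j_i,R_i)$, the arrived values $Z_i$ are independent with means $\eta_{j_i}$.

*Proof.* Assumption 2 gives $EZ=\frac12\{2EY(1)-1\}-\frac12\{2EY(0)-1\}=\tau(P)$. The second claim follows from Assumptions 1 and 3. ∎

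**Lemma 2** (Properties of the benchmark).

(a) If $\mathsf D'\preceq\mathsf D$, then $\Phi(u;\mathsf D')\le\Phi(u;\mathsf D)$ for all $u>0$.

(b) For all $u>0$, we have $1/(1+u)\le\Phi(u)\le2$ and
$$
\min\{\ell u/n,\Phi(u)\}\le\epsilon_{n,\ell}\le\ell u/n+\Phi(u).
$$

(c) The equation $\ell u/n=\Phi(u)$ has a unique root $u^*$, and $\ell u^*/n\le\epsilon_{n,\ell}\le2\ell u^*/n$.

*Proof.* We have $\Phi_1=\int_0^1F_{\mathsf D}(f_s)\,ds$ and $\Phi_2=\int_0^1F_{\mathsf D}(g_s)\,ds$, where

$$
f_s(q)=\mathbf 1\Big\{\frac1{1+uq}>s\Big\},\qquad
g_s(q)=\mathbf 1\{1-q>s\}\min\Big\{1,\frac1{nq\log(e+uq)}\Big\}.
$$

Both functions are nonincreasing in $q$, which proves (a). The bounds on $\Phi$ are immediate. The remaining claims hold because $\Phi$ is continuous and nonincreasing in $u$. ∎

### A.2 The weights and two probability bounds

**Lemma 3** (Nonnegative residual). We have $|h_k(c)|\le9^k$. For $N\sim\mathrm{Poi}(z)$, the function $Q_k(z)=Eh_k(N)=e^{-z}\Lambda_k(z)^2$ satisfies

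$$
0\le Q_k(z)\lesssim\min\Big\{1,\frac1{z(z+k+1)}\Big\}.
$$

*Proof.* Expanding the square gives

$$
|h_k(c)|\le\sum_{m+m'=c}\binom cm\binom km\binom k{m'}\le\Big\{\sum_m2^m\binom km\Big\}^2=9^k.
$$

We next derive two classical Laguerre inequalities [Szegő, 1975; Koornwinder, 1977]. Let $z>0$ and $L_k^{(a)}(z)=\sum_{m=0}^k\binom{k+a}{k-m}(-z)^m/m!$. Then

$$
(k+1)\Lambda_k=L_k^{(1)}=\sum_{m=0}^kL_m^{(0)}.
$$

The coefficient of $s^k$ in $e^{-s}(1+s/z)^N$ is $z^{-k}L_k^{(N-k)}(z)$. Also,

$$
E\big[e^{-s}(1+s/z)^N\,e^{-s'}(1+s'/z)^N\big]=e^{ss'/z}.
$$

Comparing coefficients of $(ss')^k$ gives $E\,L_k^{(N-k)}(z)^2=z^k/k!$. Keeping only the term $N=k$ gives $e^{-z}L_k^{(0)}(z)^2\le1$, and hence $Q_k\le1$. Keeping only $N=k+1$ gives $zQ_k(z)\le1/(k+1)$.

These bounds prove the claim for $z\le16k$. For $z>16k$,

$$
Q_k(z)\le9^k\Pr(N\le2k)\le36^kE2^{-N}=36^ke^{-z/2}\le e^{-z/4},
$$

and $z(z+k+1)\le z(2z+1)\lesssim e^{z/4}$. ∎

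In the *Poisson model*, all $C_j\sim\mathrm{Poi}(\zeta_j)$ and $M_j\sim\mathrm{Poi}(\omega_j)$ are independent. It is used only in the analysis.

**Lemma 4** (Comparison with the Poisson model). The cells can be partitioned into one exceptional cell and two groups. Within each group, the law of the counts $(C_j,M_j)$ is at most twice their law in the Poisson model.

*Proof.* List the cells, and take as exceptional the first at which cumulative mass exceeds $1/2$. The earlier cells form one group and the later cells the other. Each group has mass $s\le1/2$.

Given its total count, a group has the same multinomial law in both models. For the total, Dümbgen and Wellner [2020, Theorem 1] give $\mathrm{Bin}(n,s)\{m\}\le\mathrm{Poi}(ns)\{m\}/(1-s)$ for every $m$. ∎

**Lemma 5** (Deviations at all scales). Let $\psi(t)=e^t-1-t$. Let $(\xi_{j,1},\dots,\xi_{j,\bar m})$ be countably many independent vectors with

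$$
E\xi_{j,m}\le0,\qquad\sum_jE|\xi_{j,m}|<\infty,\qquad\sum_m\xi_{j,m}^2\le\tfrac18.
$$

Put $S_m=\sum_j\xi_{j,m}$ and $W_m=\sum_j\sum_{m'\le m}\xi_{j,m'}^2$. For $t>0$,

$$
\Pr(S_m>2t+2W_m\text{ for some }m)\le2/\psi(t).
$$

*Proof.* 1. Let $w_m=EW_m$ and $w_0=0$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $E\psi(S_m-ES_m)\le e^{w_m-w_{m-1}}-1$. The function $\psi$ is nonnegative, and $e^{-y}\psi(y)$ increases on $y>0$. As $ES_m\le0$, Markov's inequality gives

$$
\Pr(S_m>t+w_m)\le\frac{e^{w_m-w_{m-1}}-1}{e^{w_m}\psi(t)}=\frac{e^{-w_{m-1}}-e^{-w_m}}{\psi(t)}.
$$

The sum over $m$ telescopes to at most $1/\psi(t)$.

2. The variable $8W_m$ is a sum of independent variables in $[0,1]$. The Chernoff bound gives $\Pr(W_m\le w_m/2)\le e^{-w_m}$.

For each integer $a\ge1$, let $m_a$ be the first index with $w_m>at$, if there is one. Outside an event of probability at most $\sum_{a\ge1}e^{-at}\le1/\psi(t)$, every such index has $W_{m_a}>at/2$. Since $W_m$ is nondecreasing, it follows that $w_m\le t+2W_m$ for all $m$. Combine this with step 1. ∎

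### A.3 Uniform error control

If $k_j(u)=k\ge1$, then $M_j/u\le128^{-k}$. At most seven scales share that degree. Lemma 3 therefore gives, for every sample,

$$
|H_j(u)|/u\le9/128,\qquad V_j(u)\le7\sum_{k\ge1}(9/128)^{2k}\le1/8.\tag{2}
$$

**Lemma 6** (Validity of the radius). Let $P\in\mathcal P$, and let $\widehat u\in\mathcal U$ be any function of the counts $(C_j,M_j)_j$. For $t\ge1$,

$$
P\{|\widehat\tau_{\widehat u}-\tau(P)|>r_{\widehat u}(t)\}\le20/\psi(t).
$$

*Proof.* 1. If $C_j=0$, then $G_j(u)=M_j$. Hence, at every scale,

$$
n(\widehat\tau_u-\tau)=\sum_{j:C_j\ge1}(C_j+M_j-G_j)(\bar Z_j-\eta_j)+\sum_{i=1}^n(\eta_{j_i}-\tau)-\sum_jG_j\eta_j.
$$

Conditioning on all $(j_i,R_i)$ fixes $\widehat u$. By Lemma 1 and Hoeffding's inequality, the first sum at $\widehat u$ exceeds $\sqrt{2t\Sigma(\widehat u)}$ in absolute value with probability at most $2e^{-t}$. The second exceeds $\sqrt{2tn}$ in absolute value with probability at most $2e^{-t}$.

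2. Fix $\sigma\in\{-1,1\}$. Put $\theta_j=(1-\sigma\eta_j)/2\in[0,1]$ and $\xi_j(u)=-\theta_jH_j(u)/u$. Because $T_j\ge0$,

$$
\sigma\sum_jG_j\eta_j=\sum_jG_j-2\sum_j\theta_jG_j\le\sum_jG_j+2u\sum_j\xi_j(u).
$$

In the Poisson model, $E[H_j\mid M_j]=M_jQ_{k_j}(\zeta_j)\mathbf 1\{k_j\ge1\}\ge0$. So $E\xi_j(u)\le0$, and $|\xi_j(u)|\le M_j$ gives summability. By (2), Lemma 5 applies to each group of Lemma 4, with the scales in decreasing order.

3. The exceptional cell has $|\xi_j(u)|\le1/2$. There are two signs and two groups, and the density factor is two. Outside an event of probability at most $16/\psi(t)$, we thus have $\sum_j\xi_j(u)\le4t+2V(u)+1/2$ for both signs and all $u$. On that event,

$$
\Big|\sum_jG_j(u)\eta_j\Big|\le\sum_jG_j(u)+4uV(u)+(8t+1)u\qquad\text{for all }u\in\mathcal U.
$$

Adding the failure probabilities and using $e^{-t}\le1/\psi(t)$ completes the proof. ∎

### A.4 The size of the radius

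**Lemma 7** (Radius bound). For $P\in\mathcal P$, $u\in\mathcal U$, and $t\ge1$,

$$
\|r_u(t)\|_4\lesssim tu/n+\Phi(u;\mathsf D(P)).
$$

*Proof.* Write $\Phi=\Phi(u;\mathsf D(P))$. Lemma 2(b) gives $1\le2u\Phi$.

1. *Large weights.* Let $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j=\min\{uM_j,M_j^2/(C_j+1)\}$. We show that

$$
\|\Gamma\|_4\lesssim nu\Phi.\tag{3}
$$

Suppose $\omega_j\ge1$. Binomial moments give $\|M_j\|_{16}\lesssim\omega_j$. They also give $E\prod_{m=1}^8(C_j+m)^{-1}\le\zeta_j^{-8}$, so $\|(C_j+1)^{-1}\|_8\lesssim1/\zeta_j$. By Cauchy–Schwarz,

$$
\|\Gamma_j\|_4\lesssim\omega_j\min\{u,1/\rho_j\}\le\frac{2nu\pi_j}{1+u\rho_j}.
$$

The right sides sum to at most $2nu\Phi_1$.

The cells with $\omega_j<1$ contribute at most

$$
\sum_{j:\omega_j<1}M_j^2=\sum_{i=1}^n\mathbf 1\{R_i=0,\ \omega_{j_i}<1\}M_{j_i}.
$$

Given a record $i$ in the indicated event, $M_{j_i}-1$ is binomial with mean below one. Each summand thus has bounded $L^4$ norm. The total has norm $\lesssim n\le2nu\Phi$, which proves (3).

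2. *One cell in the Poisson model.* Drop the index $j$, condition on $M\ge1$, and let $k$ be the degree at scale $u$. A scale $u'\ge u$ has degree $k'\ge k$. Since $81/128\le0.8\cdot0.9^2$,

$$
\{H(u')/u'\}^2\le\frac M{u'}\Big(\frac{81}{128}\Big)^{k'}\mathbf 1\{C\le2k'\}\le\frac M{u'}\,0.8^k\,0.9^C.
$$

Summing over scales gives $uV_j(u)\le2M\,0.8^k0.9^C$. Now $E\,0.9^C=e^{-\zeta/10}$ and $\log(e+u/M)\le6(k+1)$. With Lemma 3, this yields

$$
E[H_j+uV_j\mid M]\lesssim M\min\Big\{1,\frac1{\zeta\{\zeta+\log(e+u/M)\}}\Big\}.
$$

To average over $M$, use the identity $E[Mf(M)]=\omega Ef(M+1)$. The inequality $e+u\rho\le\{e+u/(M+1)\}\{1+\rho(M+1)\}$ implies

$$
\frac{\log(e+u\rho)}{\zeta+\log\{e+u/(M+1)\}}\le1+\frac{\rho(M+1)}{\zeta+1}.
$$

The right side has mean at most two, because $\rho\omega\le\zeta$. For a cell in category $x$, therefore,

$$
E[H_j+uV_j]\lesssim n(1-\rho_j)\min\Big\{\pi_j,\frac1{n\rho_j\log(e+u\rho_j)}\Big\}\le n\phi_x.
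$$

Each category has at most four cells, so $\sum_jE[H_j+uV_j]\lesssim n\Phi$. Both $EH_j$ and $EV_j$ are nonnegative.

3. *Signed terms.* Let $\xi_j\in[-1,1]$ be independent, with $\sum_jE|\xi_j|<\infty$ and $\mu=\sum_jE(\xi_j+\xi_j^2)\ge0$. Then $E\exp(\sum_j\xi_j-\mu)\le1$. Since $y_+^4\le24e^y$, it follows that $\|(\sum_j\xi_j)_+\|_4\le\mu+24^{1/4}$.

Apply this in the Poisson model to $H_j/u$ and to $V_j$, within each group of Lemma 4. Both $(H_j/u)^2$ and $V_j^2$ are at most $V_j$. Transfer the bounds by Lemma 4, and use (2) for the exceptional cell. Under the actual sampling law,

$$
\Big\|\Big(\sum_jH_j\Big)_+\Big\|_4+u\|V(u)\|_4\lesssim u+n\Phi.\tag{4}
$$

4. *Assembly.* If $T_j\ne0$, then $128M_j>u$ and $M_j>uC_j$. Hence $129M_j>u(C_j+1)$ and $T_j\le129\,\Gamma_j/u$.

If $C_j\ge1$ and $M_j\ne T_j$, then $M_j\le uC_j$, so $(M_j-T_j)^2/C_j\le2\Gamma_j$. Thus

$$
\sum_jT_j\le129\,\Gamma/u,\qquad\Sigma(u)\le3n+6\Gamma+3u^2V(u).
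$$

Finally, $\sqrt{2t\Sigma}+\sqrt{2tn}\le2tu+(\Sigma+n)/u$. Substituting (3) and (4) gives $n\|r_u(t)\|_4\lesssim tu+n\Phi$. ∎

## B Normalized priors and the profile lower bound

We need a moment-matching distribution whose mean stays bounded as its degree grows.

**Lemma 8** (Interpolation weights). For each integer $i\ge1$, there are a finitely supported random variable $\xi\in[1,4i^2]$ and a sign $s(\xi)\in\{-1,1\}$ such that

$$
E\xi\le16,\qquad E\xi^2\le30i,\qquad Es(\xi)\ge\tfrac18,\qquad E[s(\xi)\xi^m]=0\quad(1\le m\le i+1).
$$

*Proof.* Use the $i+2$ nodes $\{1,2\}\cup\{4r^2:1\le r\le i\}$. Their Lagrange weights at zero are $l_z=\prod_{z'\ne z}z'/(z'-z)$. They satisfy $\sum_zl_z=1$, and $\sum_zl_zz^m=0$ for $1\le m\le i+1$.

Wallis's product gives $|l_1|\le2\prod_{r\ge1}\frac{4r^2}{4r^2-1}<3.15$. Similarly, $|l_2|\le2\prod_{r\ge2}\frac{r^2}{r^2-1}=4$. For the other nodes,

$$
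|l_{4r^2}|=\frac1{(4r^2-1)(2r^2-1)}\cdot\frac{2(i!)^2}{(i-r)!\,(i+r)!}\le\frac2{3r^4}.
$$

So $\nu=\sum_z|l_z|$ lies in $[1,8]$, while $\sum_z|l_z|z\le16$ and $\sum_z|l_z|z^2\le30i$. Take $\Pr(\xi=z)=|l_z|/\nu$ and $s(z)=\operatorname{sign}(l_z)$. ∎

**Definition 6** (Elementary laws). Given masses $p'_x$, arrival probabilities $q'_x$, and means $\eta_x\in[-1,1]$, draw $X\sim p'$. Given $X=x$, draw independently

$$
A\sim\mathrm{Bernoulli}(\tfrac12),\qquad R\sim\mathrm{Bernoulli}(q'_x),\qquad Y(1)\sim\mathrm{Bernoulli}\big(\tfrac{1+\eta_x}2\big).
$$

Set $Y(0)=1-Y(1)$, $S=S(0)=S(1)=0$, and $Y=Y(A)$.

Such a law lies in $\mathcal P$ and has $\tau=\sum_xp'_x\eta_x$. In both arms $Z=2Y(1)-1$. A record is therefore equivalent to $(X,R,RZ)$ together with an independent fair coin.

**Theorem 3** (Separated priors at every profile). For each $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For every profile $\mathsf D$, $n\ge1$, and $\ell\ge1$, there are finitely supported priors $\Pi_\sigma$, $\sigma\in\{-1,1\}$, on

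$$
\{P\in\mathcal M(\mathsf D):\ \sigma\tau(P)\ge c_\beta\,\epsilon_{n,\ell}(\mathsf D)\}.
$$

Their laws use only labels with $p_x>0$. Their observed-sample mixtures $\mathbb Q_\sigma$ satisfy, for some probability laws $\widetilde{\mathbb Q}_\sigma$,

$$
\mathrm{TV}(\mathbb Q_\sigma,\widetilde{\mathbb Q}_\sigma)\le\beta e^{-\ell},\qquad
\mathrm{KL}(\widetilde{\mathbb Q}_-\,\|\,\widetilde{\mathbb Q}_+)\le\beta\ell.
$$

*Proof.* Let $u=u^*$ be the root in Lemma 2(c). Put $\varepsilon=\ell u/n=\Phi(u)$, so that $\epsilon_{n,\ell}/2\le\varepsilon\le2$. Let $K\ge16$ be a large constant depending only on $\beta$. Call a label $x$ *regular* if $p_x>0$ and $u\min\{q_x,1-q_x\}\ge K$.

1. *Two laws suffice when regular labels contribute little.* Suppose $\sum_{x\text{ regular}}\phi_x<\varepsilon/2$. Every other occupied label has $(1-q_x)(1+uq_x)\le1+K$. Hence $\varepsilon\le(2+K)\Phi_1+\varepsilon/2$.

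Take the elementary laws with masses $p_x$, arrival probabilities $q_x$, and means $\sigma e_x$, where $e_x=\sqrt\beta/\{2(1+uq_x)\}$. They lie in $\mathcal M(\mathsf D)$, and

$$
\sigma\tau=\frac{\sqrt\beta}2\,\Phi_1\ge\frac{\sqrt\beta\,\varepsilon}{4(2+K)}.
$$

The divergence between their sample laws is

$$
n\sum_xp_xq_xe_x\log\frac{1+e_x}{1-e_x}\le4n\sum_xp_xq_xe_x^2\le\frac{\beta n}u\Phi_1\le\beta\ell.
$$

This proves the theorem in this case, with $\widetilde{\mathbb Q}_\sigma=\mathbb Q_\sigma$.

From now on, the regular labels contribute at least $\varepsilon/2$. In particular, $u\ge2K$ and $n=\ell u/\varepsilon\ge K\ell$.

2. *Levels.* Reserve a label $x_0$ of largest mass. If it is regular, then $\phi_{x_0}\le1/(nq_{x_0})\le\varepsilon/K$. Put each other regular label in the level $\mathcal X_i$ for which

$$
u2^{-i}\le\frac{1-q_x}{q_x}<u2^{1-i}.
$$

Regularity gives

$$
K\le uq_x\le2^i\le2u^2/K.\tag{5}
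$$

Also $2^i<2uq_x/(1-q_x)\le4(uq_x)^2$. For the last inequality, use $1-q_x\ge1/2$ when $q_x\le1/2$, and $1-q_x\ge1/u$ otherwise. Consequently,

$$
\log(e+uq_x)\le i\le5\log(e+uq_x).
$$

Define

$$
\bar q_i=\frac1{1+u2^{-i}},\qquad b_i=\frac1{n\bar q_ii},\qquad a_i=(1-\bar q_i)b_i=\frac{u2^{-i}}{ni}.
$$

For $x\in\mathcal X_i$, we have $q_x\le\bar q_i\le2q_x$ and $1-q_x\le2(1-\bar q_i)$. Hence

$$
(1-\bar q_i)\min\{p_x,b_i\}\le\phi_x\le20(1-\bar q_i)\min\{p_x,b_i\}.
$$

Let $m_i=\sum_{x\in\mathcal X_i}\min\{p_x,b_i\}$ and $d_i=\lfloor m_i/b_i\rfloor\le|\mathcal X_i|$. Then

$$
a_id_i\le\sum_{x\in\mathcal X_i}\phi_x\le20a_i(d_i+1).
$$

Retain level $i$ if $d_i\ge\ell2^{i/2}$. The discarded levels contribute at most $40\varepsilon\sum_{2^i\ge K}2^{-i/2}\le140\varepsilon/\sqrt K$. For large $K$, the retained levels contribute between $\varepsilon/4$ and $\varepsilon$. Therefore

$$
\mathcal E:=\sum_{i\text{ retained}}\frac{d_i2^{-i}}i\in[\ell/160,\ \ell].\tag{6}
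$$

By (5), there are finitely many levels.

3. *The priors.* Choose $d_i$ *active* labels in each retained level. Independently for each active $x\in\mathcal X_i$, draw $\xi_x$ from Lemma 8 with parameter $i$. Then draw $\eta_x\in\{-1,1\}$ with

$$
E[\eta_x\mid\xi_x]=\sigma s(\xi_x)/2.
$$

Set $\gamma=1/256$. Give $x$ unnormalized missing mass $\gamma a_i$ and arrived mass $\gamma\xi_x/(ni)$, and call their sum $g_x$. Since $\xi_x\ge1$, its arrival probability is at least $\bar q_i$, and $g_x\le\gamma b_i\xi_x$.

Give $x_0$ mass one, complete arrival, and mean zero. Give all other labels mass zero. Dividing by $J=1+\sum_xg_x$ defines a random elementary law.

4. *Membership in the class.* Let $\mathcal G_1$ be the event that, in every retained level, the active $\xi_x$ sum to at most $256d_i$. By Hoeffding's inequality, for large $K$,

$$
\Pr(\mathcal G_1^c)\le\sum_{i\text{ retained}}e^{-d_i/i^4}\le\sum_{2^i\ge K}e^{-\ell2^{i/2}/i^4}\le\beta e^{-\ell}/3.
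$$

On $\mathcal G_1$, level $i$ has unnormalized mass at most $d_ib_i\le m_i$. So $1\le J\le2$.

We check on this event that the new profile $\mathsf D'$ satisfies $\mathsf D'\preceq\mathsf D$. Fix a nonincreasing $f$. If $p_{x_0}<f(1)$, then $F_{\mathsf D}(f)=1$ and there is nothing to prove.

Otherwise, the new term for $x_0$ is at most $f(1)\le\min\{p_{x_0},f(q_{x_0})\}$. With $\theta=f(\bar q_i)$, the new terms in level $i$ sum to at most

$$
d_i\min\{b_i,\theta\}\le m_i\min\{1,\theta/b_i\}\le\sum_{x\in\mathcal X_i}\min\{p_x,\theta\}\le\sum_{x\in\mathcal X_i}\min\{p_x,f(q_x)\}.
$$

Summing over levels gives $F_{\mathsf D'}(f)\le F_{\mathsf D}(f)$.

5. *Separation.* For active $x\in\mathcal X_i$, put $W_x=\sigma\eta_x(2^{-i}+\xi_x/u)/i$. Then

$$
\sigma\tau=\frac{\gamma u}{nJ}\sum_xW_x.
$$

Lemma 8 and (5) give

$$
EW_x\ge\frac1{16}\cdot\frac{2^{-i}}i,\qquad
EW_x^2\le\frac2{i^2}\Big(4^{-i}+\frac{30i}{u^2}\Big)\le\frac{122}K\cdot\frac{2^{-i}}i.
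$$

They also give $|W_x|\le2^{-i}+4i/u\le K^{-1/2}$ for large $K$, since $u\ge\sqrt{K2^{i-1}}$ and $2^i\ge K$. Apply $e^y\le1+y+y^2$ to $y=-\sqrt K\,W_x$. By Markov's inequality and (6), the event $\mathcal G_2=\{\sum_xW_x\ge\mathcal E/32\}$ satisfies

$$
\Pr(\mathcal G_2^c)\le\exp\{-(\sqrt K/32-122)\mathcal E\}\le\beta e^{-\ell}/3
$$

for large $K$. On $\mathcal G_1\cap\mathcal G_2$, we have $\sigma\tau\ge\gamma\varepsilon/10240$. Let $\Pi_\sigma$ be the prior conditioned on this event.

6. *Divergence.* Under the unconditioned prior, observe a $\mathrm{Poi}(2nJ)$ number of records. The data in different labels are then independent. The missing counts, the treatment coins, and the data at $x_0$ have laws that do not involve $\sigma$ or the latent draws.

An active label in level $i$ has arrived count $C\sim\mathrm{Poi}(\lambda\xi)$, where $\lambda=1/(128i)$. It reveals $\eta$ exactly when $C\ge1$. Put

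$$
v_c=E\,\frac{e^{-\lambda\xi}(\lambda\xi)^c}{c!},\qquad
\delta_c=E\,s(\xi)\frac{e^{-\lambda\xi}(\lambda\xi)^c}{c!},
$$

so that $|\delta_c|\le v_c$. The event $C=0$ has the same probability under both signs. For $c\ge1$, the pair $(c,\eta)$ has probability $v_c/2+\sigma\eta\delta_c/4\ge v_c/4$. The chi-square divergence for this label is thus at most $2\sum_{c\ge1}|\delta_c|$.

Expand the exponential in $\delta_c$. By Lemma 8, all powers of $\xi$ up to $i+1$ cancel. Since $2\lambda\xi\le i/16$,

$$
\sum_{c\ge1}|\delta_c|\le E\sum_{m\ge i+2}\frac{(2\lambda\xi)^m}{m!}\le32\lambda\sum_{m>i}\frac{(i/16)^m}{m!}\le32\lambda\Big(\frac e{16}\Big)^i\le\frac{4^{-i}}{4i}.
$$

Kullback–Leibler divergence is at most chi-square divergence, and it adds across labels. By (5) and (6), the total is at most

$$
\sum_{i\text{ retained}}d_i4^{-i}/i\le\mathcal E/K\le\beta\ell
$$

once $K\ge1/\beta$.

7. *Fixed sample size.* Order the Poisson sample at random and keep its first $n$ records. If there are fewer, return a fixed sample. Let $\widetilde{\mathbb Q}_\sigma$ be the resulting law. Data processing preserves the divergence bound.

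Given the latent draws and at least $n$ records, the output is an independent sample from the normalized law. Since $J\ge1$, there are fewer than $n$ records with probability at most $e^{-n/4}\le e^{-K\ell/4}\le\beta e^{-\ell}/3$. Conditioning on $\mathcal G_1\cap\mathcal G_2$ changes the mixture by at most $2\beta e^{-\ell}/3$ in total variation. The two errors add to the stated bound. Take $c_\beta$ to be the smaller of the separation constants from steps 1 and 5. ∎

## C Testing reductions

**Lemma 9** (Lower bounds). We have $R_n^*(\mathsf D)\gtrsim\epsilon_{n,1}(\mathsf D)^2$. For $0<\alpha\le\alpha_0<1/2$, we have $L^*_{n,\alpha}(\mathsf D)\ge c_{\alpha_0}\epsilon_{n,\log(e/\alpha)}(\mathsf D)$. Both bounds persist on the subclass of laws using only labels with $p_x>0$.

*Proof.* Use Theorem 3 and write $\Delta=c_\beta\epsilon_{n,\ell}(\mathsf D)$. Pinsker's inequality gives

$$
\mathrm{TV}(\mathbb Q_-,\mathbb Q_+)\le2\beta+\sqrt{\beta\ell/2}.\tag{7}
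$$

1. *Squared error.* Take $\ell=1$ and $\beta=1/8$, so that (7) is at most $1/2$. Every estimator has $\mathbb Q_-(T\ge0)+\mathbb Q_+(T<0)\ge1/2$. Each event forces an error of at least $\Delta$ under the corresponding prior. The worst risk is therefore at least $\Delta^2/4$.

2. *Length.* Take $\ell=\log(e/\alpha)$. Choose $\beta\le1/10$ with $2\beta+\sqrt{3\beta}\le(1-2\alpha_0)/2$. For an honest interval $I=[L,U]$, let $\mathcal A=\{U<\Delta\}$. Coverage gives $\mathbb Q_+(\mathcal A)\le\alpha$ and $\mathbb Q_-(L>-\Delta)\le\alpha$. Hence

$$
E_{\mathbb Q_-}|I|\ge2\Delta\{1-\alpha-\mathbb Q_-(\mathcal A)\}.
$$

If $\alpha\ge1/100$, then $\ell\le6$. By (7), the expression in braces is at least $(1-2\alpha_0)/2$.

If $\alpha<1/100$, use $\widetilde{\mathbb Q}_+(\mathcal A)\le2\alpha$. Data processing for the indicator of $\mathcal A$ gives

$$
\widetilde{\mathbb Q}_-(\mathcal A)\le\frac{\beta\ell+\log2}{\log\{1/(2\alpha)\}}\le\frac13.
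$$

Thus $\mathbb Q_-(\mathcal A)\le1/3+\alpha$, and the expression in braces is at least $1/2$.

In both cases, the worst expected length is at least $(1-2\alpha_0)\Delta$. Only laws in the support of the priors were used, which gives the last claim. ∎

## D Verification note

The proofs are conventional and have not been machine-checked. Beyond standard moment, concentration, and information inequalities, their only external input is the density-ratio bound stated in Lemma 4. No theorem of CausalSmith [2026] is assumed.

## E Proofs of the main results

We first bound the selected radius. Let $P\in\mathcal M(\mathsf D)$, and suppose $\epsilon_{n,\ell}(\mathsf D)<1/2$. Lemma 2(b,c) gives $1<u^*<n/2$, so some $u\in\mathcal U$ lies in $[u^*,2u^*]$. For $1\le t\le3\ell$, Lemmas 2 and 7 yield

$$
\|\widehat r(t)\|_4\le\|r_u(t)\|_4\lesssim\ell u^*/n+\Phi(u^*;\mathsf D)\le2\epsilon_{n,\ell}(\mathsf D).\tag{8}
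$$

If $\epsilon_{n,\ell}(\mathsf D)\ge1/2$, both upper bounds are immediate, because errors and lengths are at most two.

*Proof of Theorem 1.* The lower bound is Lemma 9. For the upper bound, put

$$
\Xi=\frac{|\widehat\tau_{\widehat u(1)}-\tau(P)|}{\widehat r(1)}.
$$

Since $r_u(t)\le t\,r_u(1)$, Lemma 6 gives $P(\Xi>t)\le20/\psi(t)$ for all $t\ge1$. Thus $\|\Xi\|_4\lesssim1$. Projection cannot increase the error, so Cauchy–Schwarz and (8) give

$$
\|\widehat\tau-\tau(P)\|_2\le\|\Xi\|_4\,\|\widehat r(1)\|_4\lesssim\epsilon_{n,1}(\mathsf D).\qquad∎
$$

*Proof of Theorem 2.* For $\alpha<1/2$ we have $t_\alpha>\log48$, and hence $\psi(t_\alpha)\ge\frac56e^{t_\alpha}=20/\alpha$. Lemma 6 gives coverage at every $P\in\mathcal P$. In particular, $\widehat I_\alpha$ is admissible in Definition 4.

Its length is at most $2\widehat r(t_\alpha)$, and $t_\alpha\le3\log(e/\alpha)$. So (8) gives the upper bound. The lower bound is Lemma 9. ∎

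*Proof of Proposition 1.* We have $F_{\mathsf D_{d,q}}(f)=\min\{1,d\,f(q)\}$. This dominates $F_{\mathsf D(P)}(f)$ whenever $P$ has at most $d$ occupied categories, all with floor at least $q$. Conversely, the indicator of $[0,q)$ forces those floors, and constant functions tending to zero force at most $d$ categories. The claim about labels follows from Lemma 9.

For the rate, put $N=nq/\ell$ and $v=uq$. Then

$$
\epsilon_{n,\ell}=\inf_{v>0}\left[\frac vN+\frac1{1+v}+(1-q)\min\Big\{1,\frac d{nq\log(e+v)}\Big\}\right]\le2.
$$

If $N\le1$, the first two terms sum to at least one, and the claim follows.

If $N>1$, the choice $v=\sqrt N$ gives the upper bound. For the lower bound, the first term is at least one when $v\ge N$. When $v<N$, use $v/N+1/(1+v)\ge N^{-1/2}$ and $\log(e+v)\le\log(e+N)$. ∎

*Proof of Proposition 2.* Put $N=n/\ell\ge1$. At $u=2\sqrt N$, we have $\Phi_1\le N^{-1/2}$ and $q_x\log(e+uq_x)\ge\frac14\log(e+N)$. This gives the upper bound.

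For the lower bound, the claimed expression is at most two, and $u/N\ge1$ when $u\ge N$. When $u<N$, use $u/N+\Phi_1\ge N^{-1/2}$ and $q_x\log(e+uq_x)\le\log(e+N)$. ∎
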